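# Computation of the Gaussian-smoothed optimal transport distance in polynomial time in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian-smoothed optimal transport (GOT) distance can be estimated at the parametric rate, but the usual estimator is itself a continuous transport problem between two Gaussian mixtures. This paper gives a polynomial-time algorithm for that problem with quadratic cost. For distributions on a ball of radius $R$ in $\mathbb R^d$ and smoothing level $\sigma$, it computes the distance and the optimal map to accuracy $\epsilon\sigma$ in $Cd\epsilon^{-\kappa}$ operations. Here $\kappa$ is an absolute constant and $C$ depends only on $R/\sigma$.

The analysis rests on a regularity theorem for the Monge–Ampère equation between perturbations of the Gaussian measure. All derivatives of the transport displacement are bounded pointwise, independently of the dimension and without log-concavity. These bounds allow Newton's method to be run by simulating diffusions, with each step initialized from a smaller random subsample.

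## 1 Introduction

Optimal transport (OT) is a standard way to compare distributions in statistics and machine learning. The quadratic OT cost is
$$\mathcal T_2(P,Q)=\inf_{\pi\in\Pi(P,Q)}\int|x-y|^2\,d\pi(x,y),$$
where $\Pi(P,Q)$ is the set of couplings, and $W_2=\mathcal T_2^{1/2}$. In high dimension, estimating it takes exponentially many samples.

Entropy regularization (Cuturi, 2013) and Gaussian smoothing (Goldfeld et al., 2020) both restore the rate $n^{-1/2}$. Smoothing preserves the metric structure, which entropy regularization does not. However, entropy regularization comes with the Sinkhorn algorithm, and GOT has had no counterpart. Zhang, Cheng and Reeves (2021) single out computation in high dimension as an open direction. This paper shows that quadratic GOT has no computational curse of dimensionality when the ratio of data radius to smoothing level is fixed.

We first state the result and review related work. Section 2 fixes notation, Section 3 gives the regularity bounds, and Section 4 builds the algorithm. Proofs are in the appendix.

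### 1.1 Overview of Main Results

Let $\mathcal N_\sigma=\mathcal N(0,\sigma^2I_d)$ and $W_2^{(\sigma)}(P,Q)=W_2(P*\mathcal N_\sigma,Q*\mathcal N_\sigma)$. Let $T$ be the optimal map between the two smoothed measures.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Let $P,Q$ be supported on $\{x\in\mathbb R^d:|x|\le R\}$, and let $\sigma>0$ and $\epsilon\in(0,1)$. Given sample access to $P$ and $Q$, a randomized algorithm can perform either task below in at most $Cd\epsilon^{-\kappa}$ operations, where $C$ depends only on $R/\sigma$.*

1. *Using at most $C\epsilon^{-2}$ samples, return $\hat W$ with $\mathbb E|\hat W-W_2^{(\sigma)}(P,Q)|\le\epsilon\sigma$.*
2. *Given $x$, return $\hat T(x)$, where $\mathbb E|\hat T(X)-T(X)|^2\le\epsilon^2\sigma^2$ for an independent $X\sim P*\mathcal N_\sigma$.*

In particular, the GOT distance between two stored data sets can be approximated in time that is linear in $d$ and independent of their size. The parametric rate is also attained by a polynomial-time estimator with a dimension-free constant. Superpolynomial dependence on $R/\sigma$ is unavoidable under sample access (Example 1).

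The main technical step is the regularity estimate of Theorem 2. It yields a Monte Carlo procedure that improves an error $\eta$ to $\eta^{3/2}$ (Theorem 6). It also shows that transport potentials of subsamples have small bias (Theorem 7). Alternating these two facts gives the algorithm.

### 1.2 Comparison with Previous Work

Most work on GOT is statistical. See Goldfeld et al. (2020), Zhang et al. (2021), Block et al. (2022) and Cosso et al. (2025). The direct computational method adds noise to the data and solves a discrete OT problem (Goldfeld and Greenewald, 2020), which takes $\epsilon^{-\Omega(d)}$ noisy points. The kernel distances of Zhang et al. (2021) and Nietert et al. (2021) are easy to compute, but give bounds on GOT rather than its value. For smooth densities, Vacher et al. (2021) obtain an exponent of $1/\epsilon$ that does not grow with $d$, with constants that may be exponential in $d$. We know of no earlier algorithm for GOT that is polynomial in both $d$ and $1/\epsilon$.

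Dimension-free estimates for optimal maps go back to Caffarelli (2000), for uniformly log-concave targets. Bogachev and Kolesnikov (2013) prove integrated Hessian bounds. Kolesnikov (2014) and Klartag and Kolesnikov (2017) study the linearized operator used below and third derivatives. Colombo, Figalli and Jhaveri (2017) apply Pogorelov's method to compactly supported perturbations. Fathi, Mikulincer and Shenfeld (2024) construct dimension-free Lipschitz maps, which are not optimal, for log-Lipschitz perturbations. We also recall a recent preprint of Gwóźdź on the corresponding Lipschitz bound for optimal maps, and we claim no novelty for that part of Theorem 2. The algorithm needs pointwise bounds of high order, including iterated traces. Our proof adapts the classical computations of Pogorelov, Calabi, Yau and Bernstein.

The algorithm combines policy iteration with Nash–Moser smoothing. Its nested simulation is related to the multilevel Picard method for semilinear equations (E et al., 2019).

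## 2 Preliminaries

By scaling we take $\sigma=1$, and we may assume $R\ge1$. Write $\gamma=\mathcal N_1$. The symbol $|\cdot|$ denotes the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor. Constants $c,C>0$ may change between lines and never depend on the dimension. For a function $h$, define
$$\|h\|_r=\max_{1\le j+2m\le r}\ \sup_x|D^j\Delta^mh(x)|,\qquad [h]=\sup_{x,x'}\frac{|h(x)-h(x')|}{1+|x-x'|}.$$

An operation is a real arithmetic operation or comparison, an evaluation of $\exp$, $\log$ or a square root, or a draw of a uniform or Gaussian scalar. A sample from $P$ or $Q$ costs $d$ operations.

**The Monge–Ampère equation.** For smooth Lipschitz $F$, let $\gamma_F$ be the probability measure proportional to $e^F\gamma$. The optimal map from $\gamma_F$ to $\gamma_G$ is the gradient of a convex function $\varphi$ (Brenier, 1991). Since both densities are smooth and positive, $\nabla\varphi$ is a smooth diffeomorphism of $\mathbb R^d$ (Cordero-Erausquin and Figalli, 2019).

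Write $\varphi=|x|^2/2+u$ with $u(0)=0$, and call $u$ the *potential* of $(F,G)$. The change of variables formula reads
$$\Phi(x,\nabla u,D^2u)-x\cdot\nabla u=\text{const},\tag{1}$$
where
$$\Phi(x,p,H)=\log\det(I+H)-\tfrac12|p|^2-F(x)+G(x+p).$$

**Gaussian mixtures.** For $P$ on the ball of radius $R$, set
$$F_P(x)=\log\int\exp\big(\chi(z\cdot x)-|z|^2/2\big)\,dP(z).\tag{2}$$
If $\chi(s)=s$, then $\gamma_{F_P}=P*\gamma$. We also use the *truncation at level* $B\ge1$, which is $\chi(s)=s\,\zeta(s/B)$. Here $\zeta:\mathbb R\to[0,1]$ is a fixed smooth function, built from exponentials, that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

In both cases the derivatives of $\chi$ are bounded independently of $B$. Differentiating (2) expresses $D^rF_P(x)$ as an integral of tensors $z_1\otimes\dots\otimes z_r$ with $|z_i|\le R$, against a signed measure of total variation at most $C_r$. Hence
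$$\|F_P\|_r\le C_rR^r.\tag{3}$$

## 3 Regularity Bounds for GOT

### 3.1 General Bound via the Maximum Principle

**Theorem 2.** *Let $r\ge2$ and $K\ge1$. Let $F,G$ be smooth functions on $\mathbb R^d$ with $\|F\|_{2r},\|G\|_{2r}\le K$. Their potential satisfies*
$$C^{-1}I\preceq I+D^2u\preceq CI,\qquad \|u\|_r\le C,$$
*where $C$ depends only on $K$ and $r$.*

By (3), this applies to GOT for every $r$. The algorithm uses only $r=33$. We therefore call a smooth pair $(F,G)$ *$K$-regular* if $\|F\|_{66},\|G\|_{66}\le K$.

### 3.2 The Linearized Equation

The linearization of (1) at $(p(x),H(x))$ is
$$\mathcal A=\operatorname{tr}(aD^2)-(x+b)\cdot\nabla,\qquad a=(I+H)^{-1},\quad b=p-\nabla G(x+p).\tag{4}$$
More generally, call $\operatorname{tr}(aD^2)-(x+b)\cdot\nabla$ *$\Lambda$-admissible* if $a\succeq I/\Lambda$ and each of $|a-I|$, $|b|$, $\operatorname{Lip}a$, $\operatorname{Lip}b$ is at most $\Lambda$. Such an operator generates the diffusion
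$$dX_s=-(X_s+b(X_s))\,ds+\sqrt2\,a^{1/2}(X_s)\,d\mathsf B_s,\tag{5}$$
whose semigroup we denote by $\mathsf P_s$. For $e\in C^2$ with bounded first and second derivatives, Itô's formula gives
$$e=\mathsf P_\tau e-\int_0^\tau\mathsf P_s\mathcal Ae\,ds.\tag{6}$$

The next lemma is an instance of reflection coupling (Priola and Wang, 2006; Eberle, 2016).

**Lemma 3.** *For a $\Lambda$-admissible operator, $\operatorname{Lip}(\mathsf P_sh)\le Ce^{-cs}\operatorname{Lip}(h)$, where $c,C$ depend only on $\Lambda$.*

**Lemma 4.** *If $u,u'$ are the potentials of $K$-regular pairs $(F,G)$ and $(F',G')$, then*
$$\operatorname{Lip}(u-u')\le C_K\big(\operatorname{Lip}(F-F')+\operatorname{Lip}(G-G')\big).$$

## 4 Computation of GOT

### 4.1 A Monte Carlo Newton Step

The algorithm represents a potential by a procedure that estimates its values.

**Definition 1.** An *$\eta$-oracle* for $u$ is a randomized procedure with bounded output whose mean output $w(x)$ at input $x$ satisfies $[w-u]\le\eta$. Different calls use independent randomness.

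Derivatives are recovered by smoothing. Let $\mathsf N_th(x)=\mathbb Eh(x+\sqrt tZ)$ with $Z\sim\gamma$, and put
$$\mathsf S_\eta=I-(I-\mathsf N_t)^{15},\qquad t=\eta^{1/15}.$$

**Lemma 5.** *If $[w-u]\le\eta\le1$, then for $j=1,2,3$,*
$$\sup_x|D^j(\mathsf S_\eta w-u)|\le C(1+\|u\|_{33})\,\eta^{0.9}.$$
*In particular, taking $w=0$, the same bound holds for $|D^ju|$ when $[u]\le\eta$.*

**Theorem 6.** *There are an absolute constant $\kappa_0$ and a constant $\eta_*=\eta_*(K)\in(0,1/4]$ such that the following holds. Let $u$ be the potential of a $K$-regular pair of bounded functions $(F,G)$ on $\mathbb R^k$, and let $\eta\le\eta_*$. From an $\eta$-oracle for $u$ bounded by $M\ge1$, one can construct an $\eta^{3/2}$-oracle for $u$ bounded by*
$$C_K(1+\sup|F|+\sup|G|)\log(1/\eta).$$
*One call uses at most $(kM/\eta)^{\kappa_0}$ operations, calls to the given oracle, and evaluations of $F,G,\nabla G$.*

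The threshold $\eta_*$ is independent of $k$, but the cost of a step is not. Nesting all the steps in the full dimension would give a superpolynomial bound. The coarse steps must therefore be performed in lower dimensions.

### 4.2 Subsampling

Let $u_{P,Q}$ be the potential of $(F_P,F_Q)$ truncated at level $B$. Let $P_N,Q_N$ be independent empirical measures of $N$ samples each.

**Theorem 7.** *If $B\ge B_0(R)$ and $N\ge e^{100B}$, then*
$$[\,\mathbb Eu_{P_N,Q_N}-u_{P,Q}\,]\le N^{-1/2},\qquad \sup_x\mathbb E|\nabla u_{P_N,Q_N}(x)-\nabla u_{P,Q}(x)|^2\le C_RN^{-0.9}.$$

The two measures that define $u_{P_N,Q_N}$ have the same Gaussian factor orthogonal to the span of the samples. This potential therefore depends only on the projection of $x$ onto that span, which has dimension at most $2N$.

### 4.3 The Algorithm

For small $\epsilon$, set
$$B=6R\sqrt{\log(1/\epsilon)},\qquad N_0=\lceil e^{100B}\rceil,\qquad N_{j+1}=\lceil N_j^{5/4}\rceil.$$
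Let $J$ be the first index with $N_J\ge\epsilon^{-3}$.

The procedure $\mathcal O_j$ takes a point $x$ and two empirical measures $P',Q'$ of size $N_j$. It will be an $N_j^{-1/2}$-oracle for $u_{P',Q'}$. It first passes to orthonormal coordinates on the span of the atoms, and then proceeds as follows.

- **Level $0$.** Follow the path $(\theta F_{P'},\theta F_{Q'})$ from $\theta=0$, where the potential is zero, to $\theta=1$. Use $C_R$ equal increments and apply Theorem 6 after each. Then apply Theorem 6 repeatedly until the accuracy is $N_0^{-1/2}$.
- **Level $j\ge1$.** Apply Theorem 6 once, to the oracle that draws fresh samples of size $N_{j-1}$ from $P',Q'$ and calls $\mathcal O_{j-1}$ on them.

To evaluate the map, draw $N_J$ samples from each of $P,Q$ and estimate the gradient of the potential from $\mathcal O_J$ using Lemma 5. To estimate the squared distance, average squared displacements.

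**Dependence on the radius.** A standard collision argument shows that the constant in Theorem 1 must grow at least exponentially in $(R/\sigma)^2$.

**Example 1.** Let $Q=\delta_0$ and let $P$ be uniform on $\{Re_i:i\in I\}$. If $I=\{1,\dots,d\}$, the chi-square divergence of $P*\gamma$ from $\gamma$ is $(e^{R^2}-1)/d$. Talagrand's inequality then gives $W_2^{(1)}\to0$ as $d\to\infty$.

If instead $I$ is a uniformly random set of size $N=\lfloor e^{R^2/8}\rfloor$, the $1$-Lipschitz function $\max_{i\in I}x_i$ shows that $W_2^{(1)}\ge R-\sqrt{2\log N}\ge R/2$. Conditioned on having no repeated draw, the sample has the same law in both cases. Distinguishing them therefore requires $\Omega(\sqrt N)$ samples.

## 5 Conclusion and Discussion

For fixed $R/\sigma$, the quadratic GOT distance and its optimal map can be computed in time linear in the dimension and polynomial in the inverse accuracy. This is a complexity result in the real-arithmetic model. We have not optimized $\kappa$, the dependence on $R/\sigma$ is far worse than the lower bound of Example 1, and we make no claim of practical efficiency.

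Two questions remain open. The first is whether polynomial dependence on $R/\sigma$ is possible when $P$ and $Q$ are given as explicit lists, since Example 1 does not apply to that setting. The second concerns costs $|x-y|^p$ with $p\ne2$, for which the regularity theory used here is unavailable.

## Appendix A: Regularity Bounds for GOT

### A.1 Proof of Theorem 2

Put $V=|x|^2/2-F$, $W=|x|^2/2-G$, $y=\nabla\varphi(x)$, $v=y-x$ and $A=D^2\varphi$. Subscripts on scalar functions denote derivatives, and $\varphi^{ij}$ are the entries of $A^{-1}$. Define
$$L=\operatorname{tr}(A^{-1}D^2)-\nabla W(y)\cdot\nabla,\qquad \mathcal J=\operatorname{tr}(A+A^{-1}-2I).$$
The operator $L$ acts entrywise on tensors. Equation (1) says that $\log\det A=W(y)-V(x)+\text{const}$. Differentiating once and twice gives
$$Lx=-\nabla W(y),\qquad Ly=-\nabla V(x),\qquad Lv=v+\nabla F(x)-\nabla G(y),\tag{A.1}$$
$$LA=g+E,\qquad L(A^{-1})=A^{-1}(g-E)A^{-1},\tag{A.2}$$
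where
$$g_{ij}=\operatorname{tr}(A^{-1}\partial_iA\,A^{-1}\partial_jA),\qquad E=A\,D^2W(y)\,A-D^2V(x).$$
Note that $g\succeq0$.

**Step 1: the displacement.** Both $\varphi$ and its Legendre transform $\varphi^*$ are finite everywhere, so both are superlinear. Thus $x\cdot y=\varphi(x)+\varphi^*(y)$ is bounded below and dominates $|x|+|y|$ at infinity. Moreover,
$$L(x\cdot y)=2d-x\cdot\nabla V(x)-y\cdot\nabla W(y)\le2d+K^2.$$
For a unit vector $e$ and $\delta>0$, the function $e\cdot v-\delta\,x\cdot y$ attains its maximum. At that point (A.1) gives $e\cdot v\le2K+\delta(2d+K^2)$. Letting $\delta\to0$ shows that $|v|\le2K$ everywhere.

**Step 2: ellipticity.** Take $\delta\le1/(d+1)$ and $\rho=1-\delta(\varphi-\min\varphi)$. By Step 1, the set $\{\rho>0\}$ is bounded and $|y|^2\le C/\delta$ on it. With $M=6K$ and $\beta=32MK^2$, maximize
$$\log\varphi_{ee}+M|v|^2+\beta\log\rho$$
over this set and over unit vectors $e$. At a maximum, choose orthonormal coordinates in which $A=\operatorname{diag}(\lambda_i)$, $e=e_1$, and $\lambda=\lambda_1$ is the largest eigenvalue.

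We claim that $\lambda\rho\le C$ there, and may assume $\lambda\ge4$. We have
$$g_{11}\ge\frac{\varphi_{111}^2}{\lambda^2}+2\sum_{i>1}\frac{\varphi_{11i}^2}{\lambda\lambda_i},\qquad E_{11}\ge-2K\lambda^2.$$
With $\Sigma=\sum_{i>1}\varphi_{11i}^2/(\lambda^2\lambda_i)$, it follows that
$$L\log\varphi_{11}\ge\Sigma-2K\lambda.$$
Equation (A.1) gives $L|v|^2\ge2\mathcal J-2K^2$. Since $L\varphi=d-y\cdot\nabla W(y)\le d+K^2$,
$$L\log\rho\ge-\frac C\rho-\sum_i\frac{\rho_i^2}{\lambda_i\rho^2}.$$
The term $i=1$ is at most $C/(\lambda\rho^2)$. For the other terms, the first-order condition
$$\beta\rho_i/\rho=-\varphi_{11i}/\lambda-2Mv_i(\lambda_i-1)$$
gives
$$\beta\sum_{i>1}\frac{\rho_i^2}{\lambda_i\rho^2}\le\frac{2\Sigma+32M^2K^2\mathcal J}{\beta}\le\Sigma+M\mathcal J.$$
Applying $L$ at the maximum and using $\mathcal J\ge\lambda/2$, we obtain
$$0\ge K\lambda-C/\rho-C/(\lambda\rho^2).$$
This proves the claim. The maximized function is therefore at most $C$, and $\delta\to0$ gives $A\preceq CI$. The same argument for the inverse map gives $A^{-1}\preceq CI$.

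**Step 3: a global maximum principle.** The derivatives of $u$ up to order $2r$ have polynomial growth. This is a qualitative statement, whose constants may depend on $d$. To see it, fix $x_0$, put $\ell=(1+|x_0|)^{-1}$, and consider
$$\tilde u(z)=\ell^{-2}\big(u(x_0+\ell z)-u(x_0)-\ell\,\nabla u(x_0)\cdot z\big),\qquad|z|<1.$$
By Step 2, $\tilde u$ is bounded in $C^{1,1}$ and solves a concave, uniformly elliptic equation $\log\det(I+D^2\tilde u)=\psi(z,\nabla\tilde u)$. Because $\ell|x_0|\le1$, the derivatives of $\psi$ up to order $2r$ are bounded uniformly in $x_0$. The interior Evans–Krylov and Schauder estimates (Caffarelli and Cabré, 1995) now bound the derivatives of $\tilde u$ at $0$ uniformly in $x_0$.

The drift of $L$ is $-x$ plus a bounded field, so $L(1+|x|^2)^n$ is bounded above for every $n$. Maximizing $h-\delta(1+|x|^2)^n$ and letting $\delta\to0$ shows that, for smooth $h$ of polynomial growth,
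$$Lh\ge ch-C\quad\Longrightarrow\quad h\le C/c.\tag{A.3}$$

**Step 4: second and third derivatives.** With repeated indices summed, let
$$S=\varphi^{ii'}\varphi^{jj'}\varphi^{kk'}\varphi_{ijk}\varphi_{i'j'k'}.$$
By Step 2, $S\asymp|D^3u|^2$ and $\mathcal J\asymp|D^2u|^2$. Write $E=A^2-I+E_0$, where $|E_0|\le C$. Then (A.2) gives
$$\begin{aligned}L\mathcal J&=\operatorname{tr}g+\operatorname{tr}(A^{-1}gA^{-1})+|A-A^{-1}|^2+\operatorname{tr}\big(E_0(I-A^{-2})\big)\\&\ge cS+c\mathcal J-C.\end{aligned}\tag{A.4}$$

To compute $LS$ at a point, make a linear change of variables so that $A=I$ there. This preserves $S$, $L$ and the form of the equation. By Step 2, the transformed $D^2V,D^2W$ are bounded in operator norm, and $|D^3V|,|D^3W|\le C$. A third differentiation gives
$$L\varphi_{ijk}=\varphi_{abij}\varphi_{abk}+\varphi_{abik}\varphi_{abj}+\varphi_{abjk}\varphi_{abi}-2\varphi_{abi}\varphi_{bcj}\varphi_{cak}+E'_{ijk},$$
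where
$$E'_{ijk}=W_{ai}\varphi_{ajk}+W_{aj}\varphi_{aik}+W_{ak}\varphi_{aij}+W_{ijk}-V_{ijk}.$$
In particular, $|E'|\le C(1+\sqrt S)$.

Set $\Theta_{abcd}=\varphi_{abe}\varphi_{cde}$ and $q=\Theta_{abcd}\Theta_{acbd}$, and let $\bar\Theta$ be the symmetrization of $\Theta$. Then
$$|\Theta|^2=|g|^2,\qquad|q|\le|g|^2,\qquad|\bar\Theta|^2=(|g|^2+2q)/3.$$
The product rule yields
$$LS=2|D^4\varphi|^2-6\langle D^4\varphi,\bar\Theta\rangle+3|g|^2+2q-3\langle E,g\rangle+2\langle E',D^3\varphi\rangle.$$
The first four terms equal
$$2\big|D^4\varphi-\tfrac32\bar\Theta\big|^2+\tfrac32|g|^2-q\ge0.$$
Also $\langle E,g\rangle\le C\operatorname{tr}g=CS$. Hence $LS\ge-C(1+S)$. By (A.4), we may apply (A.3) to $S+M'\mathcal J$ for a large constant $M'$. This bounds $|D^2u|$ and $|D^3u|$.

**Step 5: higher derivatives and traces.** Let $U_{j,m}=D^j\Delta^mu$. We bound $U_{j,m}$ for $1\le j+3m\le2r$ by induction on $m$ and, for fixed $m$, on $j$. The cases $m=0$, $j\le3$ are done. Applying $D^j\Delta^m$ to (1) gives
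$$LU_{j,m}=(j+2m)U_{j,m}+\mathcal R_{j,m}.$$
The first term is the commutator with $x\cdot\nabla$. The remainder is a sum of at most $C_r$ terms of the following kinds:

- From $\log\det$: at least two derivatives of $D^2u$, each of positive order, joined in a cycle by copies of $A^{-1}$.
- From $|\nabla u|^2$: two derivatives of $\nabla u$, each of positive order.
- The term $D^j\Delta^mF$.
- A derivative of $G$ of order at least two, contracted with zero or more derivatives of $\nabla u$ of positive order.

Two indices of the same factor are contracted only when both derivatives of a Laplacian fall on it. Each factor is therefore of the form $D^{j'}\Delta^{m'}$ applied to $u$, $F$ or $G$, and all remaining contractions join distinct factors. By Cauchy–Schwarz, contracting two tensors along any set of index pairs gives a norm at most the product of their norms. Since $A^{-1}\preceq CI$, each term is at most $C$ times the product of the norms of its factors.

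Every factor $U_{j',m'}$ satisfies $j'+2m'\le j+2m+1$. If $m'<m$, then $j'+3m'\le j+3m$, so that factor is already bounded.

Suppose first that $j=0$ and $m\ge1$. All factors then have $m'<m$, so $\mathcal R_{0,m}$ is bounded. Applying (A.3) to $\pm U_{0,m}$ bounds $U_{0,m}$.

In the other cases,
$$|LU_{j,m}|\le C\big(1+|U_{j,m}|^2+|U_{j+1,m}|\big).\tag{A.5}$$
Indeed, for $m\ge1$, at most one factor in a term carries all $m$ Laplacians, and it has $j'\le j+1$. For $m=0$ and $j\ge4$, a factor $D^{j+1}u$ occurs only together with $D^3u$, and no term has more than two factors $D^ju$.

Write $U=U_{j,m}$ and $U'=U_{j-1,m}$. Since $U'$ is bounded, the same description gives $|LU'|\le C(1+|U|)$. Together with (A.5), this implies
$$L|U'|^2\ge c|U|^2-C,\qquad L|U|^2\ge c|\nabla U|^2-C(1+|U|^3).$$
For $h=(M'+|U'|^2)|U|^2$ we obtain
$$Lh\ge cM'|\nabla U|^2+c|U|^4-C|U|^2|\nabla U|-C_{M'}(1+|U|^3).$$
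For large $M'$, the right side is at least $h-C$. Thus (A.3) bounds $U$. This completes the induction, which covers every pair with $1\le j+2m\le r$. ∎

### A.2 Proof of Lemma 3

Write $a=\alpha I+\varsigma^2$, with $\alpha=1/(2\Lambda)$ and $\varsigma$ positive definite. The matrix square root is Lipschitz in Hilbert–Schmidt norm on $\{M\succeq\alpha I\}$. Hence
$$|\varsigma(x)-\varsigma(x')|\le C\min(1,|x-x'|).$$
Realize the noise in (5) as $\sqrt{2\alpha}\,d\mathsf B+\sqrt2\,\varsigma\,d\mathsf B'$. Couple two copies by sharing $\mathsf B'$ and reflecting $\mathsf B$ in the hyperplane orthogonal to their difference. Let them move together after they meet.

Before meeting, their distance $r$ has quadratic variation rate at least $8\alpha$, and drift at most
$$-r+2\Lambda+|\varsigma(X)-\varsigma(X')|^2/r\le-r+C_0.$$
Let $\omega(r)=r+M(1-e^{-\lambda r})$, where $4\alpha\lambda=C_0+1$ and $M\lambda e^{-2\lambda C_0}=C_0$. This function is increasing and concave, so the drift of $\omega(r)$ is at most
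$$(C_0-r)\omega'+4\alpha\omega''\le C_0-r-M\lambda e^{-\lambda r}\le-r/2.$$
Since $r\le\omega(r)\le(1+M\lambda)r$, we get $\mathbb Er_s\le Ce^{-cs}r_0$. ∎

### A.3 Proof of Lemma 4

Subtracting the two equations (1) gives
$$\bar{\mathcal A}(u-u')=(F-F')(x)-(G-G')(x+\nabla u')+\text{const}.$$
Here $\bar{\mathcal A}$ is the average of (4) along the segment from $(\nabla u',D^2u')$ to $(\nabla u,D^2u)$. By Theorem 2, it is $C_K$-admissible and $x+\nabla u'$ is $C_K$-Lipschitz. Apply (6) and Lemma 3, and let $\tau\to\infty$. ∎

## Appendix B: Computation of GOT

### B.1 Proof of Lemma 5

Let $e=w-u$. The function $\inf_{x'}\{e(x')+\eta|x-x'|\}$ is $\eta$-Lipschitz and within $\eta$ of $e$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}e(x+\sqrt sZ)\le(1+\sqrt s)^2\eta^2.$$
With $\mathrm{He}_j$ the Hermite tensor of order $j$,
$$D^j\mathsf N_se(x)=s^{-j/2}\,\mathbb E\big[e(x+\sqrt sZ)\,\mathrm{He}_j(Z)\big].\tag{B.1}$$
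Bessel's inequality bounds the norm of this tensor by $\sqrt{j!}\,s^{-j/2}(1+\sqrt s)\eta$. Since $\mathsf S_\eta$ is a fixed linear combination of $\mathsf N_t,\dots,\mathsf N_{15t}$, we have
$$|D^j\mathsf S_\eta e|\le C\eta t^{-3/2}=C\eta^{0.9}.$$
Finally, $I-\mathsf N_t=-\frac12\int_0^t\mathsf N_s\Delta\,ds$, so
$$|D^j(\mathsf S_\eta u-u)|\le t^{15}\sup|D^j\Delta^{15}u|\le\eta\|u\|_{33}.\qquad∎$$

### B.2 Proof of Theorem 6

**The exact step.** Let $w$ be the mean of the given oracle. Put $p=\nabla\mathsf S_\eta w$ and $H=D^2\mathsf S_\eta w$, which are deterministic functions. By Lemma 5, $(p,H,\nabla H)$ is uniformly within $C\eta^{0.9}$ of $(\nabla u,D^2u,D^3u)$. For small $\eta_*$, Theorem 2 shows that the operator $\mathcal A$ in (4) is $C_K$-admissible. Define
$$\ell(x)=\Phi(x,p,H)-\operatorname{tr}(aH)+b\cdot p.$$
The function $\log\det(I+H)-\operatorname{tr}((I+H)^{-1}H)$ vanishes at $H=0$ and has gradient $(I+H)^{-2}H$. Hence
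$$\operatorname{Lip}\ell\le C,\qquad|\ell|\le C+\sup|F|+\sup|G|.$$
The second derivative of $\Phi$ in $(p,H)$ is a bounded bilinear form on the relevant range. Taylor expansion of (1) thus gives, uniformly in $x$,
$$\mathcal Au=-\ell+\text{const}+O(\eta^{1.8}).$$
Let $w^+=\int_0^\tau\mathsf P_s\ell\,ds$ with $\tau=C_K\log(1/\eta)$, where $C_K$ is large. By (6) and Lemma 3,
$$[w^+-u]\le Ce^{-c\tau}+C\tau\eta^{1.8}\le\tfrac12\eta^{3/2}.$$
It remains to estimate $w^+(x)$ with bias at most $\eta^2$, at a cost independent of $x$.

**Evaluating the coefficients.** By (B.1), $p(x)$ and $H(x)$ are expectations of oracle outputs multiplied by explicit tensors. Averaging $C(kM/(\eta\delta))^2$ calls estimates them with $L^2$ error $\delta$.

Fix bounds $|p|,|H|\le C$ and $I+H\succeq cI$ that the true values satisfy with a margin. Replace any estimate that violates them by $(0,0)$. This increases the error by at most a constant factor. We obtain estimates of $a,b,\ell$ with $L^2$ error $C\delta$. The estimate of $a$ is positive definite, and that of $\ell$ is bounded by $C+\sup|F|+\sup|G|$.

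**Simulating for a time at most one.** Use $n$ steps of equal length $h\le1/n$. From the state $y$, consider the Gaussian step with mean and covariance
$$e^{-h}y-\int_0^he^{s-h}\,b(e^{-s}y)\,ds,\qquad 2\int_0^he^{2(s-h)}a(e^{-s}y)\,ds.$$
This is the exact transition of (5) when the argument of $a$ and $b$ is replaced by $e^{-s}y$. That argument is within $C\sqrt{k/n}$ of the current state in $L^2$, whatever the size of $y$.

Estimate both integrals by averaging over $\lceil\delta^{-2}\rceil$ uniform times, and sample the resulting Gaussian. The Powers–Størmer inequality gives
$$|\Sigma^{1/2}-\hat\Sigma^{1/2}|^2\le\sqrt k\,|\Sigma-\hat\Sigma|$$
for positive semidefinite $k\times k$ matrices. The estimated step can therefore be coupled to the exact Gaussian step with $L^2$ error $C\sqrt{k\delta}$. Since $b$ and $a^{1/2}$ are $C$-Lipschitz, Itô's isometry and Gronwall's inequality couple the simulated endpoint to that of (5) with $L^2$ error at most
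$$\xi=C\big(\sqrt{k/n}+n\sqrt{k\delta}\big).$$

**The new oracle.** Draw $s$ uniformly from $[0,\tau]$. Simulate from $x$ up to time $s$, in at most $\tau+1$ pieces of length at most one. Return $\tau$ times the estimate of $\ell$ at the endpoint.

To bound the bias, replace the simulated pieces by exact ones, starting with the last. Each replacement changes the mean of $\ell$ at the endpoint by at most $\xi\sup_t\operatorname{Lip}(\mathsf P_t\ell)\le C\xi$. The bias relative to $w^+(x)$ is therefore at most $C\tau^2\xi$.

This is at most $\eta^2$ when $n$ and then $1/\delta$ are suitable absolute powers of $k/\eta$. All factors depending on $K$ are absorbed by taking $\eta_*$ small. ∎

### B.3 Proof of Theorem 7

Reveal the samples one at a time. Let
$$P^i=\frac1N\Big(\sum_{l\le i}\delta_{Z_l}+(N-i)P\Big),$$
and define $Q^i$ likewise. Write $F_i,G_i,u_i$ for the corresponding functions. Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ pairs of samples. By (3), every pair $(F_i,G_i)$ is $K$-regular with $K=K(R)$.

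The integrand in (2) lies between $e^{-2B-R^2/2}$ and $e^{2B}$, and its logarithm is $C$-Lipschitz in $x$. Hence $F_i-F_{i-1}=\log(1+\xi_i)$, where $\mathbb E_{i-1}\xi_i(x)=0$ and
$$|\xi_i|+|\nabla\xi_i|\le Ce^{4B}/N\le\delta:=N^{-0.95}.$$
It follows that
$$\operatorname{Lip}(F_i-F_{i-1})\le2\delta,\qquad|\mathbb E_{i-1}(F_i-F_{i-1})|\le\delta^2.$$
The same bounds hold for $G$.

Put $e_i=u_i-u_{i-1}$. Lemma 4 gives $|\nabla e_i|\le C\delta$. Lemma 5 and Theorem 2 then give $|D^2e_i|\le C\delta^{0.9}$. Let $\mathcal A$ be the linearization of the $(i-1)$-st equation at $u_{i-1}$. Subtracting the two equations and expanding,
$$\mathcal Ae_i=(F_i-F_{i-1})(x)-(G_i-G_{i-1})(x+\nabla u_{i-1})+\text{const}+O(\delta^{1.8}).$$

Both $\mathcal A$ and $u_{i-1}$ are determined by the earlier samples. Thus $\bar e_i=\mathbb E_{i-1}e_i$ satisfies $\mathcal A\bar e_i=\text{const}+O(\delta^{1.8})$. Applying (6) with $\tau=C\log(1/\delta)$, together with Lemma 3 and then Lemma 5, we obtain
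$$[\bar e_i]\le\delta^{1.7},\qquad|\nabla\bar e_i|\le C\delta^{1.53}.$$

Summing the first bound gives $[\mathbb Eu_N-u_0]\le N\delta^{1.7}\le N^{-1/2}$. For fixed $x$, the vectors $\nabla e_i(x)-\nabla\bar e_i(x)$ are martingale differences bounded by $C\delta$. Hence
$$\big(\mathbb E|\nabla u_N(x)-\nabla u_0(x)|^2\big)^{1/2}\le C\sqrt N\,\delta+CN\delta^{1.53}\le CN^{-0.45}.\qquad∎$$

### B.4 Proof of Theorem 1

Constants now depend only on $R$. It suffices to obtain errors $C\epsilon$ for all sufficiently small $\epsilon$. In that range, $N_0\le N_J\le\epsilon^{-4}$.

**Accuracy of the oracles.** At level $0$, Lemma 4 lets us choose the increments so that consecutive potentials differ by at most $\eta_*/2$ in $[\cdot]$. Since $\eta_*^{3/2}\le\eta_*/2$, each application of Theorem 6 restores accuracy $\eta_*/2$. A further $O(\log\log N_0)=O(\log B)$ applications reach accuracy $N_0^{-1/2}$.

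At level $j\ge1$, induction and Theorem 7 show that the subsampling procedure is a $2N_{j-1}^{-1/2}$-oracle. Theorem 6 improves its accuracy to
$$\big(2N_{j-1}^{-1/2}\big)^{3/2}\le N_j^{-1/2}.$$

**Cost.** The truncated functions satisfy $|F|,|G|\le CB$, and every accuracy used satisfies $\log(1/\eta)\le CB^2$. All oracles are therefore bounded by $CB^3\le N_0$.

At level $j$, the dimension is at most $2N_j$. Evaluating $F,G,\nabla G$ and changing coordinates cost an absolute power of $N_j$. Each application of Theorem 6 thus multiplies the cost by at most $N_j^{\kappa_1}$, with $\kappa_1$ absolute.

A call to $\mathcal O_0$ costs at most
$$N_0^{C\log B}=\exp\big(O(B\log B)\big)\le1/\epsilon.$$
Since $N_j\le N_{j+1}^{4/5}$, a call to $\mathcal O_J$ in coordinates on the span costs at most
$$\epsilon^{-1}\prod_{j=1}^JN_j^{\kappa_1}\le\epsilon^{-1}N_J^{5\kappa_1}\le\epsilon^{-1-20\kappa_1}.$$
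Passing from $\mathbb R^d$ to those coordinates costs $O(dN_J^2)$.

**Evaluating the truncated map.** Draw $P_{N_J},Q_{N_J}$, and let $w$ be the mean of $\mathcal O_J$ on them. Estimate $\nabla\mathsf S_\eta w$, with $\eta=N_J^{-1/2}$, at the projection of $x$. By (B.1), an $L^2$ error of $\epsilon$ takes an absolute power of $1/\epsilon$ calls.

Project the estimate onto the ball of radius $2K$, which contains all the displacements by Step 1 of Section A.1. Add $x$ to obtain $\hat T(x)$. Lemma 5 and Theorem 7 give
$$\sup_x\mathbb E|\hat T(x)-\tilde T(x)|^2\le C\epsilon^2,\qquad\tilde T(x)=x+\nabla u_{P,Q}(x).\tag{B.2}$$

**Removing the truncation.** Let $\mu=P*\gamma=f\gamma$. Let $\tilde f=e^{F_P}$ be the truncated version of $f$, and let $\tilde\mu$ be the normalization of $\tilde f\gamma$. For $s\sim\mathcal N(0,|z|^2)$ with $|z|\le R$, Hölder's inequality gives
$$\|e^{|s|}1_{|s|>B}\|_{L^4}\le Ce^{-B^2/(16R^2)}\le C\epsilon^2.$$
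Thus $\|f-\tilde f\|_{L^4(\gamma)}\le C\epsilon^2$. Also $\|f\|_{L^4(\gamma)}\le C$, and Jensen's inequality gives $\|1/f\|_{L^2(\gamma)}\le C$. The chi-square divergence therefore satisfies $\chi^2(\tilde\mu\,\|\,\mu)\le C\epsilon^4$.

Talagrand's (1996) inequality states that $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\,\|\,\gamma)$. By Theorem 2, $\mu$ is the image of $\gamma$ under a $C$-Lipschitz bijection. Consequently,
$$W_2^2(\mu',\mu)\le C\,\mathrm{KL}(\mu'\,\|\,\mu)\le C\chi^2(\mu'\,\|\,\mu)\quad\text{for every }\mu'.\tag{B.3}$$
Hence $W_2(\mu,\tilde\mu)\le C\epsilon^2$. The same holds for $\nu=Q*\gamma$ and its truncation $\tilde\nu$.

Write $\tilde T=\nabla\tilde\varphi$. Since $D^2\tilde\varphi\preceq CI$,
$$c|y-\tilde T(x)|^2\le\tilde\varphi(x)+\tilde\varphi^*(y)-x\cdot y.$$
The right side is $|x-y|^2/2$ plus a $2K$-Lipschitz function of $x$ and a $2K$-Lipschitz function of $y$. Its integral under the optimal coupling of $(\tilde\mu,\tilde\nu)$ is zero. All the distances involved are bounded by $C$, so its integral under the optimal coupling of $(\mu,\nu)$ is at most $C\epsilon^2$. Therefore
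$$\int|T-\tilde T|^2\,d\mu\le C\epsilon^2.$$
Together with (B.2), this proves part 2.

**The distance.** By part 2, $(\mathbb E|\hat T(X)-X|^2)^{1/2}$ is within $C\epsilon$ of $W_2(\mu,\nu)$. The variable $|\hat T(X)-X|^2$ is bounded. An average of $\lceil\epsilon^{-4}\rceil$ independent copies estimates its mean with $L^2$ error $C\epsilon^2$. The square root of this average estimates $W_2(\mu,\nu)$ with mean error $C\epsilon$.

To limit the number of samples, first draw $n=\lceil\epsilon^{-2}\rceil$ points from each distribution, and run the algorithm on $P_n,Q_n$. Following the chi-square argument of Goldfeld et al. (2020), (B.3) gives
$$\mathbb EW_2^2(P_n*\gamma,P*\gamma)\le\frac Cn\sup_{|z|\le R}\int\frac{e^{2z\cdot x}}{f(x)}\,d\gamma(x)\le\frac Cn.$$
The same bound holds for $Q$, and the triangle inequality proves part 1. ∎
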